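\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\Tube}{\mathcal{T}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\D}{\mathrm{d}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{From Initial Condensation to Complete Condensation\\ in Two-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Condensation is expected to turn a wide neural network into a narrow one that generalizes well. For smooth activations, the known phase diagram describes only the first moments of training. In this paper, we follow the training until the target is learned, on an unbounded open part of the condensed regime. The labels come from a tanh network with $K$ nearly orthogonal neurons of generic strengths, and the inputs are Gaussian in $\R^d$. A student of width $m$, which need not know $K$, is trained by plain gradient flow on the empirical risk. We prove that exactly $K$ of its neurons reach the $K$ teacher neurons, up to an error $m^{-1/2}$, while all the others stay negligible. Polynomial width and $d\,\mathrm{polylog}(m)$ samples suffice, and this sample size is optimal up to the logarithms. We also determine which neurons survive and when each of them emerges.
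\end{abstract}

\section{Introduction}

The scale of the initialization decides how a wide neural network (NN) learns. At large scales, training is close to kernel regression~\cite{jacot,chizat}. At small scales, the input weights gather along a few directions, a phenomenon called condensation~\cite{maennel,luo,zhou}. The interest in condensation rests on an expectation: a condensed wide network should in effect be a narrow network, and should generalize like one~\cite{overview}.

Chen, Li, Luo, Zhou and Xu~\cite{source} found the initialization scales at which a two-layer NN with smooth activation starts to condense. They proved that the input weights align with $z=\frac1n\sum_i y_ix_i$. Their theorem concerns the period in which the activation still acts as a linear function, so it does not describe the trained network. If the labels come from a network with $K\ge2$ orthogonal neurons, then $z$ is not even the direction of one of them. We show that the expectation is nevertheless correct for such labels, on a strip inside the area that~\cite{source} calls the $a$-lag regime. We make two contributions.

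First, we prove \emph{complete condensation} (Theorem~\ref{thm:main}). Out of $m$ neurons, exactly $K$ become macroscopic, and they recover the parameters of the teacher. Both layers are trained together from a Gaussian initialization, with no regularization, noise, projection or fresh samples. The number of samples is linear in $d$ and polylogarithmic in $m$.

Second, we explain how initial condensation leads to this outcome (Theorem~\ref{thm:time}). The condensed neurons jointly perform a very fast linear regression, which removes the part of the target that couples the teacher neurons. Their common direction also has an overlap of order one with every teacher neuron. From there the neurons enter a race, and the neuron with the $j$-th largest initial output weight wins the $j$-th teacher neuron at an explicit time of order $m/\log m$.

Section~\ref{sec:related} discusses related works and Section~\ref{sec:prelim} fixes the setting. The results are stated in Section~\ref{sec:main}, the ideas of the proof are described in Section~\ref{sec:tech}, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

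\section{Related Works}\label{sec:related}

The phase diagram was introduced for ReLU networks by Luo et al.~\cite{luo}, and initial condensation for smooth activations was analyzed in~\cite{zhou,source}. Chen, Luo and Wang~\cite{multistage} continued the analysis through the first descent of the loss and the plateau after it. Condensation of tanh networks at the end of training has been observed in experiments~\cite{overview}. For ReLU networks, Chistikov et al.~\cite{chistikov} follow the whole training for a single teacher neuron and correlated inputs. Boursier and Flammarion~\cite{boursier} show that early alignment can also prevent a network from fitting the data, so initial condensation alone does not imply success.

Learning a sigmoidal teacher with several neurons is a classical problem in statistical physics. It is studied there through equations for order parameters, which display a long plateau on which the student neurons have not specialized~\cite{saad,goldt}; see~\cite{meso} for a recent treatment. Zhong et al.~\cite{zhong} proved recovery guarantees with a sample size nearly linear in $d$, for a student of known width initialized by a tensor method. From random initialization, Li, Ma and Zhang~\cite{lmz} treat absolute value teachers with a truncated gradient method, and Ren et al.~\cite{ren} treat online SGD for activations of information exponent larger than two. Both use more than linearly many samples. Zhou et al.~\cite{zxdf} analyze orthogonal multi-index targets whose Hermite components of order zero and two are learned first. The activation tanh has information exponent one, and its linear component draws all neurons to the same direction. We know of no earlier proof that unmodified gradient flow from random initialization recovers a tanh teacher with several neurons from nearly linearly many samples.

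Several of our ideas have predecessors. Competition between neurons under tensor power dynamics appears in~\cite{lmz,deflation,ren}, and training as a sequence of single neuron activations appears in~\cite{agf,pursuit}. That a low degree component can provide a warm start for a higher one is the staircase principle~\cite{abbe}. Our control of the sampling error uses the leave-one-out method~\cite{mwcc}, although we apply it to build a norm and not to compare trajectories.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $n$ for the sample size, $m$ for the width and $d$ for the input dimension. The Euclidean norm is $|\cdot|$. The symbol $\E_n$ is the average over the training inputs, and $|c|_n=(\frac1n\sum_ic_i^2)^{1/2}$ for $c\in\R^n$. The symbols $\E$ and $L^2$ refer to the standard Gaussian measure, and $X$ is a standard Gaussian scalar.

\subsection{Problem Setup}
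We use the model of~\cite{source}:
\begin{equation}
f_{\vtheta}(x)=\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad
R_S(\vtheta)=\frac1{2n}\sum_{i=1}^n\big(f_{\vtheta}(x_i)-y_i\big)^2,\qquad
\dot{\vtheta}=-\nabla R_S(\vtheta).
\end{equation}
The initial parameters $a_k^0\sim\mathcal N(0,\nu^2)$ and $w_k^0\sim\mathcal N(0,\eps^2I_d)$ are independent, with $\nu=m^{-\gamma_1}$ and $\eps=m^{-\gamma_2}$. The coordinates of the phase diagram are
\[
\gamma=\gamma_1+\gamma_2,\qquad \gamma'=\gamma_1-\gamma_2 .
\]
Initial condensation occurs for $\gamma>1$ and $\gamma'<\gamma-1$, and the part with $\gamma'<0$ is the $a$-lag regime. We number the neurons so that $|a_1^0|>|a_2^0|>\dots>|a_m^0|$.

The risk decreases along the flow, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:energy}
|\vtheta(t)-\vtheta(t_0)|^2\le (t-t_0)\,R_S(\vtheta(t_0)),\qquad t\ge t_0 .
\end{equation}
In particular the flow exists for all time.

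\section{Main Results}\label{sec:main}

\subsection{Activation function and input}

\begin{assumption}[Sigmoidal activation]\label{as:act}
We have $\sigma(t)=\int_0^\infty \xi^{-1}\sin(\xi t)\,p(\xi)\,\D\xi$, where $p$ is a positive $C^1$ probability density on $(0,\infty)$ with a finite exponential moment. The function $\varpi(\xi)=-\xi p'(\xi)/p(\xi)$ is positive, strictly increasing and polynomially bounded.
\end{assumption}

\begin{remark}
Such a $\sigma$ is odd, satisfies $\sigma'(0)=1$, and is holomorphic with bounded derivatives in a strip around $\R$. The main example is $\tanh$, for which $p(\xi)=\xi/\sinh(\pi\xi/2)$ and $\varpi(\xi)=\frac{\pi\xi}2\coth\frac{\pi\xi}2-1$. Other examples are $\arctan$, with $\varpi(\xi)=\xi$, and the error function $\int_0^te^{-u^2/2}\D u$, with $\varpi(\xi)=\xi^2$.
\end{remark}

\begin{assumption}[Narrow teacher]\label{as:teacher}
Fix $K\ge1$ and positive numbers $a_j^*,s_j$ for $j\le K$. The inputs $x_i\sim\mathcal N(0,I_d)$ are independent, $d\ge K$, and
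\[
y_i=f^*(x_i),\qquad f^*(x)=\sum_{j=1}^Ka_j^*\sigma(w_j^*\cdot x),\qquad |w_j^*|=s_j .
\]
Put
\[
\beta_j=a_j^*\,\E[\sigma(s_jX)X],\qquad
\lambda_j=\tfrac12a_j^*\sigma'''(0)\,\E[\sigma(s_jX)(X^3-3X)],\qquad
\mu_j=\beta_j\lambda_j .
\]
The strengths $\mu_j$ are distinct, and are numbered so that $\mu_1>\dots>\mu_K$.
\end{assumption}

Since $\sigma$ is odd, the condition $a_j^*>0$ is no restriction. The numbers $\beta_j$ and $\lambda_j$ are positive, by \eqref{eq:hermite} below.

\begin{assumption}[Initialization scales]\label{as:scale}
We have $\gamma>1$ and $0<\gamma+\gamma'<\frac12$.
\end{assumption}

This is an unbounded strip in the $a$-lag regime. It contains, for instance, $\nu=m^{-1/5}$ and $\eps=m^{-1}$.

\subsection{Regime Characterization beyond the Initial Stage}

\begin{theorem}[Complete condensation]\label{thm:main}
Under Assumptions~\ref{as:act}--\ref{as:scale}, there are constants $c_*,C_*>0$, depending only on $\sigma$, $(a_j^*,s_j)_{j\le K}$, $\gamma$ and $\gamma'$, with the following property. Given $\delta\in(0,1)$, let $m$ exceed a threshold that depends only on these quantities and on $\delta$. Suppose that
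\begin{equation}\label{eq:cond}
d(\log m)^{C_*}\le n\le m^{c_*},\qquad |w_i^*\cdot w_j^*|\le(\log m)^{-C_*}\quad(i\ne j).
\end{equation}
Then, with probability at least $1-\delta$ over the inputs and the initialization, $R_S(\vtheta(t))\le m^{-3}$ for all $t\ge m$, and for all $t\in[m,m^2]$,
\begin{gather}
\max_{j\le K}\big|\operatorname{sign}(a_j^0)\,(a_j(t),w_j(t))-(a_j^*,w_j^*)\big|\le m^{-1/2},\label{eq:res1}\\
\sum_{k>K}|w_k(t)|^2\le m^{-1/2},\qquad \max_{k>K}|a_k(t)|\le2\nu\sqrt{\log m},\label{eq:res2}\\
\|f_{\vtheta(t)}-f^*\|_{L^2}\le m^{-1/2}.\label{eq:res3}
\end{gather}
\end{theorem}

Let $h(s)$ be the $L^2$ distance from $\sigma(sX)$ to the linear functions of $X$.

\begin{theorem}[Order and times of emergence]\label{thm:time}
Fix $\tau>0$ with $\mu_j\tau\neq1$ for all $j$, and let $t=\tau m/(2\log m)$. On the event of Theorem~\ref{thm:main}, the following holds as $m\to\infty$, uniformly under \eqref{eq:cond}. Each neuron $j\le K$ with $\mu_j\tau>1$ is within $o(1)$ of $\operatorname{sign}(a_j^0)(a_j^*,w_j^*)$. All other neurons are uniformly $o(1)$. Moreover,
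\[
\|f_{\vtheta(t)}-f^*\|_{L^2}^2=\sum_{j:\ \mu_j\tau<1}(a_j^*)^2h(s_j)^2+o(1).
\]
\end{theorem}

\begin{remark}
If $m$ is a sufficiently large fixed power of $d$, then $n=d\,\mathrm{polylog}(d)$ is allowed, and independent uniformly random teacher directions satisfy \eqref{eq:cond} with high probability. The linear dependence on $d$ is necessary, because the labels see only the projections of the $w_j^*$ on the span of the inputs. For comparison, rotation invariant kernel methods on the sphere need about $d^3$ samples to improve on the best linear approximation of an odd target~\cite{ghorbani}.
\end{remark}

\begin{remark}
The direction of initial condensation is $z\approx\sum_j\beta_jw_j^*/s_j$. For $K\ge2$ it is therefore transient. The final state is also sparser than alignment alone would suggest. Each teacher neuron is carried by one student neuron, and is not shared among a cluster of parallel ones.
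\end{remark}

\section{Technique Overview}\label{sec:tech}

This section is an informal guide to the Appendix. By symmetry we may assume $a_k^0=\nu g_k$ with $g_k>0$. Let $u_j$ be the direction of the $j$-th teacher neuron.

\subsection{The condensed neurons as a linear regression}
Each neuron is small, but $N=m\nu^2\approx\sum_ka_k^2$ is large. The linear part of the residual therefore relaxes at rate $N$. After a very short time,
\[
m\nu\,w_k\approx g_k\sum_j\beta_ju_j ,
\]
which is initial condensation. From then on the small neurons keep the residual orthogonal to all linear functions. Modulo linear functions, the correlation of two neurons $v$ and $w$ is of order $(v\cdot w)^3$. Neurons near different teacher directions thus decouple. A single neuron near $u_j$ obeys a planar gradient system, and we prove its global convergence from a monotone likelihood ratio property of the Hermite coefficients of $\sigma(sX)$.

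\subsection{The race}
While neuron $k$ is small and teacher $j$ is unlearned, $v_k=m\nu\,w_k\cdot u_j/g_k$ satisfies
\[
m\,\dot v_k\approx\lambda_jg_k^2v_k^2-(\text{a drift common to all }k),\qquad v_k\approx\beta_j\ \text{ initially}.
\]
This blows up near the time $m/(\mu_jg_k^2)$. The largest values of $g_k^2$ are close to $2\log m$ and differ by amounts of order one. When the leader blows up, its competitors have therefore grown only by logarithmic factors. The leader then learns teacher $j$ in a much shorter time, which switches off the force on the others. The next neuron leads the race for teacher $j+1$.

\subsection{Nearly linear sample size}
The race is driven by an empirical tensor of order three. In Euclidean operator norm, such a tensor is close to its mean only for $n\gg d^{3/2}$, because of vectors that align with a single input. We construct a data-dependent norm in which such vectors are long. In this norm the empirical forces are close to the population forces on a tube around the teacher subspace, already for $n=d\,\mathrm{polylog}(m)$. Initial condensation places every neuron in this tube. The analysis of the dynamics is then deterministic.

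\section{Conclusions}\label{sec:concl}

On a strip of the condensed regime, a wide two-layer NN collapses onto its narrow teacher, and it needs nearly as few samples as the teacher has parameters. The proof uses initial condensation twice: to remove the linear part of the target, and to bring the neurons close to the teacher subspace.

Several questions remain. We do not treat the rest of the condensed regime. In particular, for $m\nu^2\lesssim1$ the linear regression is no longer fast. We also do not treat strongly correlated teachers, equal strengths or growing $K$. Finally, learning is complete at a time of order $m/\log m$ and the training risk stays small forever, but we control the parameters only up to time $m^2$.

\begin{thebibliography}{99}\small
\bibitem{abbe} E.~Abbe, E.~Boix-Adsera and T.~Misiakiewicz, SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics, COLT, 2023.
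\bibitem{boursier} E.~Boursier and N.~Flammarion, Early alignment in two-layer networks training is a two-edged sword, JMLR 26, 2025.
\bibitem{source} Z.~Chen, Y.~Li, T.~Luo, Z.~Zhou and Z.-Q.~J.~Xu, Phase diagram of initial condensation for two-layer neural networks, arXiv:2303.06561.
\bibitem{multistage} Z.-A.~Chen, T.~Luo and G.~Wang, On multi-stage loss dynamics in neural networks: mechanisms of plateau and descent stages, arXiv:2410.20119.
\bibitem{chistikov} D.~Chistikov, M.~Englert and R.~Lazi\'c, Learning a neuron by a shallow ReLU network: dynamics and implicit bias for correlated inputs, NeurIPS, 2023.
\bibitem{chizat} L.~Chizat, E.~Oyallon and F.~Bach, On lazy training in differentiable programming, NeurIPS, 2019.
\bibitem{deflation} R.~Ge, Y.~Ren, X.~Wang and M.~Zhou, Understanding deflation process in over-parametrized tensor decomposition, NeurIPS, 2021.
\bibitem{ghorbani} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari, Linearized two-layers neural networks in high dimension, Ann. Statist. 49, 2021.
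\bibitem{goldt} S.~Goldt, M.~Advani, A.~Saxe, F.~Krzakala and L.~Zdeborov\'a, Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup, NeurIPS, 2019.
\bibitem{jacot} A.~Jacot, F.~Gabriel and C.~Hongler, Neural tangent kernel: convergence and generalization in neural networks, NeurIPS, 2018.
\bibitem{pursuit} A.~Kumar and J.~Haupt, Learning neural networks by neuron pursuit, arXiv:2509.12154.
\bibitem{agf} D.~Kunin et al., Alternating gradient flows: a theory of feature learning in two-layer neural networks, NeurIPS, 2025.
\bibitem{extremes} M.~R.~Leadbetter, G.~Lindgren and H.~Rootz\'en, \emph{Extremes and Related Properties of Random Sequences and Processes}, Springer, 1983.
\bibitem{lmz} Y.~Li, T.~Ma and H.~R.~Zhang, Learning over-parametrized two-layer neural networks beyond NTK, COLT, 2020.
\bibitem{luo} T.~Luo, Z.-Q.~J.~Xu, Z.~Ma and Y.~Zhang, Phase diagram for two-layer ReLU neural networks at infinite-width limit, JMLR 22, 2021.
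\bibitem{mwcc} C.~Ma, K.~Wang, Y.~Chi and Y.~Chen, Implicit regularization in nonconvex statistical estimation, Found. Comput. Math. 20, 2020.
\bibitem{maennel} H.~Maennel, O.~Bousquet and S.~Gelly, Gradient descent quantizes ReLU network features, arXiv:1803.08367.
\bibitem{ren} Y.~Ren, E.~Nichani, D.~Wu and J.~D.~Lee, Emergence and scaling laws in SGD learning of shallow neural networks, arXiv:2504.19983.
\bibitem{saad} D.~Saad and S.~A.~Solla, On-line learning in soft committee machines, Phys. Rev. E 52, 1995.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{overview} Z.-Q.~J.~Xu, Y.~Zhang and Z.~Zhou, An overview of condensation phenomenon in deep learning, arXiv:2504.09484.
\bibitem{zhong} K.~Zhong, Z.~Song, P.~Jain, P.~L.~Bartlett and I.~S.~Dhillon, Recovery guarantees for one-hidden-layer neural networks, ICML, 2017.
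\bibitem{zhou} H.~Zhou, Q.~Zhou, T.~Luo, Y.~Zhang and Z.-Q.~J.~Xu, Towards understanding the condensation of neural networks at initial training, NeurIPS, 2022.
\bibitem{zxdf} M.~Zhou, W.~Xu, S.~S.~Du and M.~Fazel, Learning orthogonal multi-index models beyond small initialization: incremental learning, competitive dynamics and symmetry, arXiv:2609.10879.
\bibitem{meso} S.~Zhou, J.~Barbier and S.~Goldt, Mesoscopic learning dynamics of extensive-width neural networks, arXiv:2610.23779.
\end{thebibliography}

\appendix

\section{Conventions and Estimates on the Initialization}

Constants $c,C$ and those in $O(\cdot)$ depend only on $\sigma$, $(a_j^*,s_j)_{j\le K}$, $\gamma$ and $\gamma'$. The symbol $o(1)$ refers to $m\to\infty$ and is uniform in $d$ and $n$. Put
\[
L=\log m,\qquad N=m\nu^2,\qquad \alpha=L^{-A},\qquad \kappa=\alpha^{3/2},\qquad V=\alpha^{-5/4},
\]
where $A\ge20$ is fixed in Proposition~\ref{prop:norm}. We take $C_*=4A$, so that $n\ge d\alpha^{-4}$.

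We write $\Pi$ for any quantity bounded by $n^C$. We write $\chi$ for any quantity bounded by $\Pi m^{-c_0}$, where
\[
c_0=\min\{\gamma-1,\ 1-4\gamma_1,\ 1/3\}>0 .
\]
Only finitely many exponents $C$ occur, and they do not depend on $c_*$. We choose $c_*<1$ so small that every $\Pi$ is at most $m^{c_0/4}$. Then
\begin{equation}\label{eq:scales}
m\nu\eps+\frac1{m\nu^4}+\frac1N=O(\chi),\qquad \chi=o(\kappa),\qquad \frac\Pi N\le m^{-1/2},\qquad \Pi=o(\sqrt N).
\end{equation}

By Gram--Schmidt, the span $U$ of the $w_j^*$ has an orthonormal basis $u_1,\dots,u_K$ with $w_j^*=s_ju_j+O(\kappa)$. We write $w=w^\parallel+w^\perp$ for the decomposition along $U\oplus U^\perp$.

The map $(a_k,w_k)\mapsto(-a_k,-w_k)$ preserves $f_{\vtheta}$ and commutes with the flow. We therefore assume $a_k^0=\nu g_k$ with $g_1>\dots>g_m>0$.

\begin{lemma}[Initial parameters]\label{lem:init}
With probability $1-o(1)$,
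\begin{gather*}
g_j^2=(2+o(1))L,\qquad g_j^2-g_{j+1}^2\ge1/L\quad(j\le K),\qquad \#\{k:g_k^2>g_1^2/2\}\le m^{2/3},\\
\frac1m\sum_kg_k^2=1+O(m^{-1/3}),\qquad \frac1m\sum_kg_k^4\le4,\qquad \max_k|w_k^0|\le\eps L\sqrt d .
\end{gather*}
\end{lemma}
\begin{proof}
After subtraction of a centering $(1+o(1))L$, the $K+1$ largest values of $g_k^2/2$ converge in law to the largest points of a Poisson process of intensity $e^{-t}\D t$~\cite{extremes}. These points are almost surely distinct, which gives the first two claims. The third follows from $\mathbb P(X^2>0.9L)\le2m^{-0.45}$ and Markov's inequality. The others follow from Chebyshev's inequality and a union bound.
\end{proof}

\section{Population Dynamics}

\subsection{The kernel modulo linear functions}
Define
\[
\ell(w)=\E[\sigma(w\cdot x)x]=\E[\sigma'(w\cdot x)]\,w,\qquad
H(v,w)=\E[\sigma(v\cdot x)\sigma(w\cdot x)]-\ell(v)\cdot\ell(w).
\]
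Gradients of kernels are always taken in the second argument.

\begin{lemma}\label{lem:kernel}
We have $H(v,w)=\mathcal H(|v|^2,|w|^2,v\cdot w)$ with $\mathcal H(t_1,t_2,t_3)=t_3^3J(t_1,t_2,t_3)$. The function $J$ is bounded together with all its derivatives, and $3a_j^*s_j^3J(s_j^2,0,0)=\lambda_j$. In particular,
\begin{equation}\label{eq:gradH}
\nabla H(v,w)=\big(3(v\cdot w)^2J+(v\cdot w)^3\partial_3J\big)\,v+2(v\cdot w)^3\partial_2J\,w .
\end{equation}
\end{lemma}
\begin{proof}
Let $(Z_1,Z_2)$ be centered Gaussian with variances $|v|^2,|w|^2$ and covariance $t\,v\cdot w$. Put $\phi(t)=\E[\sigma(Z_1)\sigma(Z_2)]$. Gaussian integration by parts gives $\phi^{(k)}(t)=(v\cdot w)^k\E[\sigma^{(k)}(Z_1)\sigma^{(k)}(Z_2)]$. Hence $\phi'(0)=\ell(v)\cdot\ell(w)$, and $\phi(0)=\phi''(0)=0$ because $\sigma$ is odd. Taylor's formula gives
\[
J=\frac12\int_0^1(1-t)^2\,\E[\sigma'''(Z_1)\sigma'''(Z_2)]\,\D t .
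\]
Derivatives of this expectation with respect to the covariance entries are expectations of higher derivatives of $\sigma$, which are bounded. Finally, $s^3\E\sigma'''(sX)=\E[\sigma(sX)(X^3-3X)]$.
\end{proof}

\subsection{One student neuron and one teacher neuron}
Fix $j$. Let $\psi_s$ be $\sigma(sX)$ minus its linear projection, so that $h(s)=\|\psi_s\|_{L^2}$. The gradient flow of $\mathcal L(a,s)=\frac12\|a\psi_s-a_j^*\psi_{s_j}\|_{L^2}^2$ is
\begin{equation}\label{eq:planar}
\dot a=F_0(a,s),\qquad \dot s=aF_1(a,s),
\end{equation}
where $F_0=\langle a_j^*\psi_{s_j}-a\psi_s,\psi_s\rangle$ and $F_1=\langle a_j^*\psi_{s_j}-a\psi_s,\partial_s\psi_s\rangle$.

\begin{lemma}[Global convergence in the plane]\label{lem:planar}
Every solution of \eqref{eq:planar} that starts in $\Omega=\{a>0,\ s>0,\ \mathcal L(a,s)<\mathcal L(0,0)\}$ converges to $(a_j^*,s_j)$. The Hessian of $\mathcal L$ at this point is positive definite.
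\end{lemma}
\begin{proof}
For odd $k$, the $k$-th normalized Hermite coefficient of $\sigma(sX)$ is $(-1)^{(k-1)/2}c_k(s)$, where
\begin{equation}\label{eq:hermite}
c_k(s)=\frac1{\sqrt{k!}}\int_0^\infty\xi^{k-1}e^{-\xi^2/2}p(\xi/s)\,\D\xi>0 .
\end{equation}
The ratio $sc_k'/c_k$ is the mean of $\varpi(\xi/s)$ under the density proportional to this integrand. It is therefore positive and strictly increasing in $k$. It follows that $h'>0$, and that $\psi_s$ and $\partial_s\psi_s$ are linearly independent. The latter gives the claim on the Hessian. Integrating $c_k'/c_k$ shows that $c_k(s_j)/c_k(s)$ is strictly increasing in $k$ if $s<s_j$, and strictly decreasing if $s>s_j$.

Let $\Gamma(s)=a_j^*\langle\psi_{s_j},\psi_s\rangle/h(s)$. With respect to the probability weights $c_k(s)^2/h(s)^2$ on odd $k\ge3$,
\[
\Gamma'(s)=a_j^*h(s)\operatorname{Cov}\Big(\frac{c_k'(s)}{c_k(s)},\frac{c_k(s_j)}{c_k(s)}\Big).
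\]
Thus $\Gamma'(s)$ has the sign of $s_j-s$. The system \eqref{eq:planar} reads
\[
\dot a=h(\Gamma-ah),\qquad \dot s=a\dot a\,h'/h+ah\Gamma' .
\]
So its only equilibrium in the invariant set $\Omega$ is $(a_j^*,s_j)$.

It remains to show that solutions are bounded. Let $\Psi(s)=\int_{s_j}^sh/h'$. Since $h(s)\le s$, we have $\int_{s_j}^sh'/h=O(\log s)$ for large $s$, and Cauchy--Schwarz gives $\Psi(\infty)=\infty$. Moreover,
\[
\frac{\D}{\D t}\Big(\Psi(s)-\frac{a^2}2\Big)=\frac{ah^2\Gamma'}{h'} .
\]
In $\Omega$ we have $ah<2\Gamma\le2a_j^*h(s_j)$, so $a\le2a_j^*$ whenever $s\ge s_j$. On a maximal time interval where $s>s_j$, the quantity $\Psi(s)-a^2/2$ decreases, which bounds $s$. On one where $s<s_j$, it increases, which bounds $a$. Each such interval begins at time $0$ or at $s=s_j$, so the bounds are uniform. The limit set avoids the axes, where $\mathcal L=\mathcal L(0,0)$. It therefore consists of equilibria in $\Omega$.
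\end{proof}

By Lemma~\ref{lem:kernel}, for $0\le a\le1$,
\begin{equation}\label{eq:smallF}
F_0=\tfrac13\lambda_js^3(1+O(s)),\qquad F_1=\lambda_js^2(1+O(s)).
\end{equation}
Fix $s_0\le1/2$ such that, for every $j$, both relative errors are below $1/100$ when $s\le2s_0$. The segment $I=[s_0/2,s_0]\times\{s_0\}$ lies in $\Omega$, because $F_0>0$ on it. By Lemma~\ref{lem:planar}, the orbits from $I$ converge uniformly and stay in a compact subset of $\Omega$. Fix $B$ such that $a,s\le B-1$ on these orbits, for every $j$.

\section{Difference between Empirical and Population Forces}

Fix $b\in(0,1)$ such that $\sigma$ is holomorphic with bounded derivatives on $|\operatorname{Im}t|\le4Bb$.

\begin{proposition}[An adapted norm]\label{prop:norm}
If $A$ is large enough, then with probability $1-o(1)$ there is a norm $\|\cdot\|$ on $\R^d$, depending on the inputs, such that
\begin{equation}\label{eq:norm}
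\|w\|=|w^\parallel|+\|w^\perp\|,\qquad |w|\le\|w\|\le2n|w|,\qquad \max_i|x_i\cdot w|\le\|w\|/\alpha ,
\end{equation}
and such that the following holds for the tubes
\[
\Tube(\varrho)=\{w:\ |w^\parallel|\le\varrho,\ \|w^\perp\|\le\alpha\varrho\}.
\]
Let $\Phi_1,\Phi_2$ be real on $\R$ and holomorphic on $|\operatorname{Im}t|<2b$, with $|\Phi_l(t)|\le(1+|t|)^3$. Let $v,w\in\Tube(1)$ and $\Phi(x)=\Phi_1(v\cdot x)\Phi_2(w\cdot x)$. Then
\begin{equation}\label{eq:uniform}
|(\E_n-\E)\Phi|+\|(\E_n-\E)[\Phi x]\|\le\kappa .
\end{equation}
\end{proposition}
\begin{proof}
In this proof the exponents $C$ do not depend on $A$. Let $\eta=\sqrt{d/n}\le\alpha^2$, and let $\Xi$ be the matrix with rows $x_i^\perp$. It is independent of the $x_i^\parallel$.

\medskip\noindent(i) \emph{Concentration.} With probability $1-o(1)$, all $x_i^\parallel$ lie in $[-L,L]^K$. Let $\mathcal F$ be the class of real functions on this cube that extend holomorphically, with modulus at most one, to its $b$-neighborhood in $\mathbb C^K$. This class has an $n^{-3}$-net $\mathcal F_0$ in the supremum norm with $\log|\mathcal F_0|\le L^C$. Indeed, one can cut the cube into $O(L^K)$ cubes of small constant side, truncate the Taylor series on each at degree $O(\log n)$, and round the coefficients.

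We identify $\phi\in\mathcal F$ with the vector $(\phi(x_i^\parallel))_i$, and put
\[
S_\phi=\tfrac1n\Xi^\top\operatorname{diag}(\phi)\,\Xi-(\E_n\phi)\,\mathrm{Id} .
\]
Apply the inequalities of Hoeffding and Bernstein, with a net of the sphere and a union bound~\cite{vershynin}. For some $\Lambda=L^C\geq 3$, with probability $1-o(1)$, for all $i$ and all $\phi\in\mathcal F_0$,
\begin{equation}\label{eq:conc}
|x_i^\perp|\le\Lambda\sqrt d,\quad \|\Xi\|_{\rm op}\le3\sqrt n,\quad
\tfrac1n|\Xi^\top\phi|+\|S_\phi\|_{\rm op}+|(\E_n-\E)\phi|\le\Lambda\eta .
\end{equation}
Here $\phi$ is set to zero outside the cube.

\medskip\noindent(ii) \emph{Expressions.} Let $M=10\Lambda^2$. We build expressions with values $c\in\R^n$ or $v\in U^\perp$. Those of size one are $\phi/M$ and $\Xi^\top\phi/(M\eta n)$, for $\phi\in\mathcal F_0$. Further ones are formed by the operations
\begin{equation}\label{eq:ops}
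(c,c')\mapsto\frac{cc'}M,\qquad v\mapsto\frac{\Xi v}M,\qquad c\mapsto\frac{\Xi^\top c}{Mn},\qquad v\mapsto\frac{S_\phi v}{M\eta}\quad(\phi\in\mathcal F_0),
\end{equation}
where the product is entrywise. The size of the result is one plus the sizes of the arguments. Let $k_0=\lceil\log_2n\rceil$. There are at most $(C|\mathcal F_0|)^{k_0}\le\exp(L^C)$ expressions of size at most $k_0$.

A superscript $(i)$ denotes the value of an expression when row $i$ of $\Xi$ is replaced by zero. Then $v^{(i)}$ is independent of $x_i^\perp$. If the exponent in $\Lambda$ is large enough, a union bound gives, with probability $1-o(1)$,
\[
|x_i^\perp\cdot v^{(i)}|\le\Lambda|v^{(i)}|
\]
for all $i$ and all these expressions. We claim that an expression of size $k\le k_0$ satisfies, with $q=2^{-k}$ and for all $i$,
\begin{equation}\label{eq:loo}
|v|\le q,\quad |v-v^{(i)}|\le\frac q{\sqrt d},\qquad\text{or}\qquad
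|c|_\infty,\,|c^{(i)}|_\infty\le q,\quad |c-c^{(i)}|_n\le\frac q{\sqrt d}.
\end{equation}
For size one this follows from \eqref{eq:conc} and $|x_i^\perp|/(\eta n)\le\Lambda/\sqrt n$. The induction step for products is immediate. If $v$ satisfies \eqref{eq:loo}, then comparison with $v^{(l)}$ gives $|x_l^\perp\cdot v|\le3\Lambda q$, and then $|x_l^\perp\cdot v^{(i)}|\le4\Lambda q$, for all $l$ and $i$. Together with \eqref{eq:conc}, this gives the required bounds on the values of the three linear operations. Before division by $M$, their leave-one-out differences are at most
\[
\frac{3q}{\sqrt d}+\frac{2\Lambda q}{\sqrt n},\qquad
\frac{3q}{\sqrt d}+\frac{\Lambda\sqrt d\,q}n,\qquad
\frac{\Lambda q}{\sqrt d}+\frac{2\Lambda^2q}{\sqrt n},
\]
respectively. In each sum, the first term comes from the change of the argument and the second from the deleted row. Each sum is at most $Mq/(2\sqrt d)$, which proves \eqref{eq:loo}.

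\medskip\noindent(iii) \emph{The norms.} On $U^\perp$, take as unit ball of $\|\cdot\|$ the absolutely convex hull of the expressions of size at most $k_0$ and of the ball $\{|v|\le1/n\}$. Define $\|\cdot\|_\#$ on $\R^n$ in the same way, with the ball $\{|c|_n\le1/n\}$. Then
\[
|v|\le\|v\|\le n|v|,\qquad |c|_\infty\le\|c\|_\#\le n|c|_\infty .
\]
Each operation in \eqref{eq:ops} sends generators of the unit balls to generators. Indeed, the linear operations are contractions for $|\cdot|$ and $|\cdot|_n$, and so is multiplication by a generator. Hence, by \eqref{eq:loo}, a result that is not an expression of size at most $k_0$ lies in the small ball. All four operations therefore have norm at most one. Approximating by the net, we obtain for every $\phi\in\mathcal F$
\begin{equation}\label{eq:algebra}
\begin{gathered}
\|cc'\|_\#\le M\|c\|_\#\|c'\|_\#,\qquad \|\Xi v\|_\#\le M\|v\|,\qquad \|\tfrac1n\Xi^\top c\|\le M\|c\|_\#,\\
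\|\phi\|_\#\le2M,\qquad \|\tfrac1n\Xi^\top\phi\|\le2M\eta,\qquad \|S_\phi v\|\le2M\eta\|v\| .
\end{gathered}
\end{equation}
Extend the norm to $\R^d$ by the first formula in \eqref{eq:norm}. The rest of \eqref{eq:norm} follows when $A$ is large.

\medskip\noindent(iv) \emph{Taylor expansion.} Put $c=\Xi v^\perp$ and $c'=\Xi w^\perp$. On the sample, $\Phi=\sum_{k,l\ge0}\phi_{kl}\,c^kc'^{\,l}$. By Cauchy's estimate, $\phi_{kl}\in CL^6b^{-k-l}\mathcal F$. By \eqref{eq:algebra}, the sum of the terms with $k+l\ge2$ has $\#$-norm at most $L^C\alpha^2$. Apply \eqref{eq:conc} and \eqref{eq:algebra} to the three other terms, and to their products with the coordinates of $x^\parallel$. The Gaussian tail outside the cube is negligible. Up to errors $L^C(\eta+\alpha^2)$, measured in $\|\cdot\|$ for vectors, we get
\[
\E_n\Phi\approx\E\phi_{00},\qquad \E_n[\Phi x^\parallel]\approx\E[\phi_{00}x^\parallel],\qquad
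\E_n[\Phi x^\perp]\approx\E[\phi_{10}]v^\perp+\E[\phi_{01}]w^\perp .
\]
The same relations hold for $\E$ with errors $O(\alpha^2)$. For the first two this is Taylor's formula. For the third, use $\E[\Phi x^\perp]=\E[\Phi_1'\Phi_2]v^\perp+\E[\Phi_1\Phi_2']w^\perp$. Since $L^C\alpha^2\le\kappa$ for large $A$, this proves \eqref{eq:uniform}.
\end{proof}

Let $\hS=\E_n[xx^\top]$. Let $P$ be the orthogonal projection of $\R^n$ onto the complement of the linear functions of the inputs. Define
\[
\ell_n(w)=\hS^{-1}\E_n[\sigma(w\cdot x)x],\qquad H_n(v,w)=\E_n\big[P\sigma(v\cdot x)\,P\sigma(w\cdot x)\big].
\]
\emph{From now on, error terms for vectors in $\R^d$ are measured in $\|\cdot\|$.} By \eqref{eq:norm}, this makes no difference for terms that contain $\Pi$ or $\chi$.

\begin{lemma}\label{lem:forces}
On the event of Proposition~\ref{prop:norm}, the eigenvalues of $\hS$ lie in $[\frac12,2]$. For $\varrho,\varrho'\le2B$, $v\in\Tube(\varrho)$ and $w\in\Tube(\varrho')$,
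\begin{gather*}
\ell_n(v)=\ell(v)+O(\kappa\varrho^3),\qquad H_n(v,w)=H(v,w)+O(\kappa\varrho^3\varrho'^3),\\
\nabla H_n(v,w)=\nabla H(v,w)+O(\kappa\varrho^3\varrho'^2).
\end{gather*}
\end{lemma}
\begin{proof}
Let $\ts(t)=\sigma(t)-t$. Up to constant factors, the functions $1$, $t$, $\varrho^{-3}\ts(\varrho t)$ and $\varrho^{-2}\ts'(\varrho t)$ are admissible in \eqref{eq:uniform}. In particular $\|(\hS-I_d)v\|\le\kappa$ on $\Tube(1)$. So $\hS-I_d$ has operator norm at most $\kappa/\alpha=o(1)$ for $\|\cdot\|$, which also bounds its eigenvalues.

Put $b_n=\ell_n(v)-v$ and $b_\infty=\ell(v)-v=\E[\ts'(v\cdot x)]v\in\Tube(C\varrho^3)$. Then
\[
b_n-b_\infty=\hS^{-1}\big((\E_n-\E)[\ts(v\cdot x)x]-(\hS-I_d)b_\infty\big)=O(\kappa\varrho^3),
\]
and so $b_n\in\Tube(C\varrho^3)$. Now apply \eqref{eq:uniform} to
\begin{align*}
H_n(v,w)&=\E_n\big[(\ts(v\cdot x)-b_n\cdot x)\,\ts(w\cdot x)\big],\\
\nabla H_n(v,w)&=\E_n\big[(\ts(v\cdot x)-b_n\cdot x)\,\ts'(w\cdot x)\,x\big].
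\end{align*}
In the resulting expectations, $b_n$ may be replaced by $b_\infty$. Indeed, for any vector $u$ we have $\E[(u\cdot x)\ts(w\cdot x)]=O(\varrho'^3\|u\|)$ and
\[
\E[(u\cdot x)\ts'(w\cdot x)x]=\E[\ts'(w\cdot x)]\,u+\E[\sigma'''(w\cdot x)]\,(u\cdot w)\,w=O(\varrho'^2\|u\|).\qedhere
\]
\end{proof}

For $\Delta=(\Delta a_j,\Delta w_j)_{j\le K}$, define the linearization of the teacher,
\[
\mathcal A\Delta(x)=\sum_{j\le K}\big(\Delta a_j\,\sigma(w_j^*\cdot x)+a_j^*\sigma'(w_j^*\cdot x)\,\Delta w_j\cdot x\big).
\]

\begin{lemma}[Nondegeneracy of the teacher]\label{lem:gram}
With probability $1-o(1)$, $c|\Delta|\le|P\mathcal A\Delta|_n\le C|\Delta|$ for all $\Delta$.
\end{lemma}
\begin{proof}
The squared $L^2$ distance from $\mathcal A\Delta$ to the linear functions is a quadratic form in $\Delta$. Its blocks are given by $H$ and its derivatives of order at most two. By Lemma~\ref{lem:kernel}, the off-diagonal blocks are $O(\kappa)$. The $j$-th diagonal block is the direct sum of the Hessian in Lemma~\ref{lem:planar} and of $(a_j^*)^2\operatorname{Var}\sigma'(s_jX)$ times the identity on $(w_j^*)^\perp$. Hence $\E(u\cdot x+\mathcal A\Delta)^2$ is comparable to $|u|^2+|\Delta|^2$.

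This is the second moment form of a subgaussian vector of dimension $O(d)$. Since $n/d\to\infty$, its empirical version differs from it by $o(1)$ in operator norm, with probability $1-o(1)$~\cite[Section 4.7]{vershynin}. Now minimize over $u$.
\end{proof}

\section{Condensed Regime}

We work on the events of Lemma~\ref{lem:init}, Proposition~\ref{prop:norm} and Lemma~\ref{lem:gram}. The rest of the proof is deterministic.

\subsection{Effective Dynamics}
Let $e=y-f_{\vtheta}\in\R^n$ and $r=\E_n[ex]$, and let $G(w)=\E_n[(Pe)\,\sigma(w\cdot x)]$. The gradient flow is exactly
\begin{equation}\label{eq:flow}
\dot a_k=r\cdot\ell_n(w_k)+G(w_k),\qquad \dot w_k=a_k\big(\partial\ell_n(w_k)^\top r+\nabla G(w_k)\big),
\end{equation}
where $\partial\ell_n$ is the Jacobian matrix. Moreover,
\begin{align}
G(w)&=\sum_{j\le K}a_j^*H_n(w_j^*,w)-\sum_{k\le m}a_kH_n(w_k,w),\label{eq:G}\\
\hS^{-1}r&=\sum_{j\le K}a_j^*\ell_n(w_j^*)-\sum_{k\le m}a_k\ell_n(w_k).\label{eq:r}
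\end{align}
With $\bar r=(r^\top\hS^{-1}r)^{1/2}$, we have $2R_S=|Pe|_n^2+\bar r^2$. The initial output is $O(\Pi m\nu\eps)=O(\chi)$, so $R_S\le C$ at all times. Since $\ts$ vanishes to third order at zero, we have for all $v,w$ the crude bounds
\begin{equation}\label{eq:crude}
\begin{gathered}
|\ell_n(w)-w|\le\Pi|w|^3,\qquad \|\partial\ell_n(w)-I_d\|_{\rm op}\le\Pi|w|^2,\\
|G(w)|+|w||\nabla G(w)|\le\Pi|Pe|_n|w|^3,\\
|H_n(v,w)|+|w||\nabla H_n(v,w)|\le\Pi|v|^3|w|^3 .
\end{gathered}
\end{equation}
Define
\[
q_k=m\nu w_k,\qquad \zeta=N\int_0^tr,\qquad Y_k=N\int_0^t\nabla G(w_k),\qquad \bar Y=\frac1m\sum_{k>K}g_k^2Y_k .
\]
The main effect of $r$ is to translate all neurons. To remove it, put $\widetilde w_k=w_k-a_k\zeta/N$. Then
\begin{equation}\label{eq:wtilde}
\dot{\widetilde w}_k=a_k\nabla G(w_k)+a_k\big(\partial\ell_n(w_k)^\top-I_d\big)r-\dot a_k\zeta/N .
\end{equation}
Call neuron $k$ \emph{small} if $|q_k|\le n$ and $|a_k-a_k^0|\le\nu/10$.

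\begin{lemma}\label{lem:small}
Let $t\le m$. Suppose that on $[0,t]$ all neurons $k>K$ are small, $|a_j|,|w_j|\le2B$ for $j\le K$, and $|\zeta|\le n$. Then
\begin{gather}
\dot{\bar r}\le-cN\bar r+\Pi|Pe|_n,\qquad |r|\le\Pi\,(e^{-cNt}+1/N),\label{eq:rbound}\\
\zeta=\sum_{j\le K}\beta_ju_j-\sum_{j\le K}a_j\ell_n(w_j)-\bar Y-\hS^{-1}r+O(\kappa).\label{eq:zeta}
\end{gather}
Every neuron that is small on $[0,t]$ satisfies
\begin{equation}\label{eq:q}
a_k/\nu=g_k+O(\chi),\qquad q_k=g_k(\zeta+Y_k)+O(\chi).
\end{equation}
\end{lemma}
\begin{proof}
Differentiate \eqref{eq:r} and use \eqref{eq:flow}:
\[
\hS^{-1}\dot r=-\sum_k\big(a_k^2\,\partial\ell_n\partial\ell_n^\top+\ell_n\ell_n^\top\big)r-\sum_k\big(G\ell_n+a_k^2\,\partial\ell_n\nabla G\big),
\]
where the functions are evaluated at $w_k$. The matrix in the first sum is at least $\frac N2I_d$, because of the small neurons. The second sum is at most $\Pi|Pe|_n$, by \eqref{eq:crude}. Taking the inner product with $r$ gives \eqref{eq:rbound}. In particular $\int_0^t|r|\le\Pi m/N$.

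For a small neuron, it follows that
\[
\int_0^t|\dot a_k|\le\Pi\Big(\frac mN\cdot\frac1{m\nu}+\frac m{(m\nu)^3}\Big)\le\frac{\Pi\nu}{m\nu^4}=O(\nu\chi).
\]
Integrate \eqref{eq:wtilde} and multiply by $m\nu$. The initial value is $O(\Pi m\nu\eps)$. The first term gives $g_kY_k+O(\chi)$, because $N\int_0^t|\nabla G(w_k)|\le\Pi$. The second gives $O(\Pi/N)$ and the third gives $O(\chi)$. This proves \eqref{eq:q}.

By \eqref{eq:q} and Lemma~\ref{lem:init}, $\sum_{k>K}a_k\ell_n(w_k)=\zeta+\bar Y+O(\chi)$. By Lemma~\ref{lem:forces}, $a_j^*\ell_n(w_j^*)=\beta_ju_j+O(\kappa)$. Substitution in \eqref{eq:r} gives \eqref{eq:zeta}.
\end{proof}

For $t\le1$, as long as all neurons are small and $|\zeta|\le n$, we have $Y_k=O(\Pi/m)$ and $|r|\le C$. The lemma then gives $|\zeta|\le C$ and $|q_k|\le C\sqrt L$. By continuity all neurons are small on $[0,1]$, and
\begin{equation}\label{eq:initial}
\zeta(1)=\sum_j\beta_ju_j+O(\kappa),\qquad q_k(1)=g_k\zeta(1)+O(\chi),\qquad Y_k(1)=O(\chi).
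\end{equation}
This is the initial condensation of~\cite{source}, in the form that we need. For $t\ge1$, \eqref{eq:rbound} reads $|r|\le\Pi/N$.

\subsection{The Bootstrap Conditions}
Put $T_j=m/(g_1^2\mu_j)$ and $T=2T_K$, so that $T=O(m/L)$. Choose a constant $\delta_0\in(0,1/4)$ such that the intervals $[(1-2\delta_0)T_j,(1+2\delta_0)T_j]$ are disjoint. A subscript $l$ on a vector denotes its component along $u_l$; for instance $q_{kl}=q_k\cdot u_l$.

For $j\le K$, the \emph{launch time} $t_j$ is the first time at which $q_{jj}=V$. Neuron $j$ is \emph{waiting} up to time $t_j$ and \emph{launched} from then on. Neurons $k>K$ are always waiting. Put $Q_k=L^3+|q_k^\parallel|$, and consider the following conditions.

\begin{itemize}
\item[(B1)] Every waiting neuron satisfies $|a_k-a_k^0|\le\nu/10$, $\|q_k^\perp\|\le\alpha Q_k/L$, and $q_{kl}\ge-L^3$ for all $l$. It satisfies $q_{kl}\le L^3$, unless $l=k$ and $t>(1-\delta_0)T_k$. No neuron $j\le K$ waits beyond $(1+\delta_0)T_j$.
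\item[(B2)] $\|\zeta\|\le\sqrt L$ and $\frac1m\sum_{k>K}g_k^2|q_k|^2\le\sqrt L$.
\item[(B3)] Every launched neuron satisfies $\nu\le a_j\le B$, $V/(2m\nu)\le w_{jj}\le B$ and $\|w_j-w_{jj}u_j\|\le\alpha w_{jj}$.
\end{itemize}

By \eqref{eq:initial}, these hold strictly at $t=1$. Let $t^*\le T$ be maximal such that they hold on $[1,t^*]$. On this interval the waiting neurons are small, so Lemma~\ref{lem:small} applies. By \eqref{eq:crude}, all waiting neurons together contribute $O(\chi|w|^3)$ to $G(w)$ in \eqref{eq:G}, and $O(\chi|w|^2)$ to $\nabla G(w)$. The next two propositions show that the conditions hold strictly on $[1,t^*]$. By continuity this gives $t^*=T$.

\subsection{A Launched Neuron}

\begin{proposition}\label{prop:launch}
Suppose $t_j\le t^*$. On $[t_j,t^*]$, neuron $j$ satisfies (B3) strictly, and $\|w_j-w_{jj}u_j\|\le C\kappa$. There is a time $t_j'\le t_j+Cm/V$ such that
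\begin{equation}\label{eq:learned}
|a_j-a_j^*|+\|w_j-w_j^*\|\le C\kappa\qquad\text{for }t_j'\le t\le t^* .
\end{equation}
\end{proposition}
\begin{proof}
Drop the index $j$ from $a_j,w_j,u_j$, and write $w=\hat su+\hat\omega$ with $\hat\omega\perp u$.

\medskip\noindent(i) \emph{The force.} All teacher neurons and all launched neurons lie in tubes, so Lemma~\ref{lem:forces} replaces $H_n$ by $H$ in their terms of \eqref{eq:G}. If $v$ is a teacher neuron or a launched neuron with index different from $j$, then $v\cdot w=O(\alpha\hat s)$. By \eqref{eq:gradH} and $\alpha^2\le\kappa$, it contributes $O(\kappa\hat s^3)$ to $G(w)$ and $O(\kappa\hat s^2)$ to $\nabla G(w)$. In the two remaining terms, use $w_j^*=s_ju+O(\kappa)$ and $|w|^2=\hat s^2(1+O(\alpha^2))$. This gives
\begin{equation}\label{eq:cone}
G(w)=F_0(a,\hat s)+O(\kappa\hat s^3),\qquad
\nabla G(w)=F_1(a,\hat s)u-F_2(a,\hat s)\hat\omega+O(\kappa\hat s^2),
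\end{equation}
where
\[
F_2(a,s)=a\,(\partial_3\mathcal H+2\partial_2\mathcal H)(s^2,s^2,s^2)-2a_j^*\,\partial_2\mathcal H(s_j^2,s^2,ss_j).
\]
We have $F_2=O(s^3)$ and $F_2(a_j^*,s_j)=a_j^*\operatorname{Var}\sigma'(s_jX)>0$.

Furthermore, $\dot a=G(w)+O(\Pi\hat s/N)$. Since $a\ge\nu$ and $\hat s\ge1/(m\nu)$, the last two terms of \eqref{eq:wtilde} are at most
\[
\Pi\Big(\frac{a\hat s^2}N+\frac{\hat s^3}N+\frac{\hat s}{N^2}\Big)
\le\Pi a\hat s^2\Big(\frac1N+\frac1{m\nu^3}+\frac1{m\nu^4}\Big).
\]
Thus $\dot{\widetilde w}=a\nabla G(w)+O(\chi a\hat s^2)$.

\medskip\noindent(ii) \emph{Growth to the size $s_0$.} Write $\widetilde w=su+\omega$ with $\omega\perp u$. At time $t_j$, conditions (B1), (B2) and \eqref{eq:q} give
\[
a=(1+o(1))\nu g_j,\qquad s=(1+o(1))\frac V{m\nu},\qquad \|\omega\|\le\frac{C\alpha s}L .
\]
Consider the period from $t_j$ during which $s(t_j)/2\le s\le s_0$ and $a(t_j)/2\le a\le2a(t_j)+s$. During it, $\|w-\widetilde w\|\le a\sqrt L/N\le\alpha s/L$. Hence \eqref{eq:smallF} and \eqref{eq:cone} give $\dot s\ge\lambda_jas^2/2$. With $s$ as the independent variable,
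\[
\Big|\frac{\D(a^2)}{\D s}-\frac23s\Big|\le\frac s{20}+\frac\Pi{Ns},\qquad
\Big\|\frac{\D\omega}{\D s}\Big\|\le C(\kappa+s\|\omega\|).
\]
Both $\Pi L/N$ and $s(t_j)^2$ are $o(\nu^2)$. Integration and Gronwall's inequality yield
\[
0.3s^2-o(\nu^2)\le a^2-a(t_j)^2\le0.4s^2+o(\nu^2),\qquad \|\omega\|\le C\big(\|\omega(t_j)\|+\kappa s\big).
\]
So the period ends only at $t^*$ or when $s=s_0$. Its length is at most $C/(\nu s(t_j))\le Cm/V$. Throughout it, (B3) holds strictly and $\|\hat\omega\|\le C\kappa$. Since $\nu g_j\to0$, we have $(a,s)\in I$ when $s=s_0$.

\medskip\noindent(iii) \emph{Convergence.} From then on we use $w-\widetilde w=O(\chi)$, and obtain
\[
\dot a=F_0(a,s)+O(\kappa),\qquad \dot s=aF_1(a,s)+O(\kappa),\qquad \dot\omega=-aF_2(a,s)\omega+O(\kappa).
\]
Fix a small ball around $(a_j^*,s_j)$ on which $\mathcal L$ is strongly convex and $aF_2\ge c$. By Lemma~\ref{lem:planar} and Gronwall's inequality, $(a,s)$ follows an orbit from $I$ within $O(\kappa)$ and enters this ball in bounded time, with $\|\omega\|=O(\kappa)$. Inside the ball, both the distance to its center and $\|\omega\|$ satisfy an inequality $\dot\phi\le-c\phi+C\kappa$. So the neuron never leaves the ball, $\|\omega\|$ stays $O(\kappa)$, and \eqref{eq:learned} holds after a further time $O(\log(1/\kappa))$. By the choice of $B$, (B3) holds strictly throughout.
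\end{proof}

\subsection{The Race among Waiting Neurons}

\begin{proposition}\label{prop:race}
Conditions (B1) and (B2) hold strictly on $[1,t^*]$. Consequently $t^*=T$, and $t_j=(1+o(1))T_j$ for every $j\le K$.
\end{proposition}
\begin{proof}
In this proof, primes and integrals refer to the variable $t/m$, starting at $t=1$.

\medskip\noindent(i) \emph{The force.} Let $\mathcal J$ be the union of the transit intervals $(t_j,t_j']$. Its length in the variable $t/m$ is $O(1/V)$. By (B1) and the choice of $\delta_0$, every neuron that waits at a time in $\mathcal J$ has $Q_k\le CL^3$ at that time.

A waiting neuron lies in $\Tube(Q_k/(m\nu))$. By Lemma~\ref{lem:forces} and \eqref{eq:gradH}, teacher $l$ contributes $\lambda_lq_{kl}^2u_l+O(\kappa Q_k^2)$ to $Y_k'=(m\nu)^2\nabla G(w_k)$. Student $l$ contributes $O(Q_k^2)$ during its transit. Afterwards it cancels its teacher up to $O(\kappa Q_k^2)$, by \eqref{eq:learned}. Thus
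\begin{equation}\label{eq:Y}
Y_k'=\sum_{l:\ t\le t_l}\lambda_lq_{kl}^2u_l+O(E_k),\qquad E_k=(\kappa+\mathbf 1_{\mathcal J})Q_k^2 .
\end{equation}
For $k>K$, we have $\int E_k\le CL^6/V$. With (B2) and $T/m=O(1/L)$, this gives
\begin{equation}\label{eq:Ybar}
\int\|\bar Y'\|=o(1),\qquad \|\bar Y^\perp\|\le CL^6/V .
\end{equation}
For a launched neuron, $a_j\ell_n(w_j)$ is a bounded multiple of $u_j$ plus $O(\kappa)$, by Proposition~\ref{prop:launch}. For a waiting neuron it is $O(\chi)$. So \eqref{eq:zeta} yields
\begin{equation}\label{eq:zeta2}
\|\zeta\|\le C,\qquad \|\zeta^\perp\|\le CL^6/V,\qquad \zeta_l=\beta_l-\bar Y_l+O(\kappa)\quad\text{for }t\le t_l .
\end{equation}

For a waiting neuron $k\le K$, we have $\int E_k\le CL^6/V+C\kappa\int q_{kk}^2$. The $k$-th component of \eqref{eq:Y}, together with \eqref{eq:q}, then gives $\frac12\lambda_k\int q_{kk}^2\le Y_{kk}+o(1)\le CQ_k$. Hence every waiting neuron satisfies
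\begin{equation}\label{eq:E}
\int E_k\le C(L^6/V+\kappa Q_k)\le C\alpha^{1/4}\le CL^{-5}.
\end{equation}
By \eqref{eq:q}, it follows that $\|q_k^\perp\|\le C\sqrt L\,(L^6/V+\kappa Q_k)=o(\alpha Q_k/L)$, where we used $A\ge20$.

\medskip\noindent(ii) \emph{A Riccati equation.} Fix $l\le K$ and consider $t\le t_l$. For a waiting neuron put $v_k=\beta_l-\bar Y_l+Y_{kl}$. Then $v_k=\beta_l+O(\chi)$ at $t=1$, and $q_{kl}=g_kv_k+O(\kappa\sqrt L)$. By \eqref{eq:Y},
\[
v_k'=\lambda_lg_k^2v_k^2-\bar Y_l'+O(E_k).
\]
By \eqref{eq:Ybar} and \eqref{eq:E}, we have $v_k\ge\beta_l/2$. Therefore
\begin{equation}\label{eq:inverse}
\Big(\frac1{v_k}\Big)'=-\lambda_lg_k^2+\frac{\bar Y_l'}{v_k^2}+O(E_k),\qquad
\frac{\beta_l}{v_k}=1-\frac{g_k^2}{g_1^2}\,\frac t{T_l}+o(1).
\end{equation}

Take $k=l$. Since $v_l>0$ and $g_l/g_1\to1$, neuron $l$ cannot wait beyond $(1+o(1))T_l$. It has $q_{ll}\le C\sqrt L$ up to time $(1-\delta_0)T_l$, and $q_{ll}$ can reach $V$ only at a time $(1+o(1))T_l$.

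The same formula gives $v_k\le C$ in each of the following cases:
\begin{itemize}
\item $g_k^2\le g_1^2/2$;
\item $t\le T_l/2$;
\item $k<l$, because neuron $k$ then waits only for $t\le(1+\delta_0)T_k\le(1-\delta_0)T_l$.
\end{itemize}

\medskip\noindent(iii) \emph{The close competitors.} Let $k>l$, and put $\phi=1/v_k-1/v_l$. The drift $\bar Y_l'$ is the same for both neurons, so \eqref{eq:inverse} gives
\[
\phi'=\lambda_l(g_l^2-g_k^2)+\bar Y_l'\Big(\frac1{v_k}+\frac1{v_l}\Big)\phi+O(E_k+E_l).
\]
The integrating factor of this linear equation is $1+o(1)$, by \eqref{eq:Ybar}. By Lemma~\ref{lem:init}, $g_l^2-g_k^2\ge1/L$. For $t\ge T_l/2$, we conclude from \eqref{eq:E} that
\[
1/v_k\ge\phi\ge cL^{-2}-CL^{-5}.
\]
Thus $v_k\le CL^2$.

\medskip\noindent(iv) \emph{Conclusion.} After time $t_l$, the component $Y_{kl}$ of a waiting neuron changes by $o(1)$, by \eqref{eq:Y} and \eqref{eq:E}. So throughout the waiting period $|Y_{kl}|\le CL^2$ for $l\ne k$, and $|Y_{kl}|\le C$ if $g_k^2\le g_1^2/2$. By \eqref{eq:q} and \eqref{eq:zeta2}, $|q_{kl}|\le CL^{5/2}$ for $l\ne k$. For $k\le K$ we have $q_{kk}>0$ by (ii). Finally, Lemma~\ref{lem:init} gives
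\[
\frac1m\sum_{k>K}g_k^2|q_k|^2\le\frac Cm\sum_k(1+g_k^4)+Cm^{-1/3}L^6\le C .
\]
Together with \eqref{eq:q}, (i) and (ii), this proves that (B1) and (B2) hold strictly.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:launch} and~\ref{prop:race}, \eqref{eq:learned} holds for all $j\le K$ on the interval $[\frac32T_K,T]$, whose length is of order $m/L$. Let $\Delta=(a_j-a_j^*,w_j-w_j^*)_{j\le K}$, and let
\[
\mathcal G(\Delta)=P\Big(\sum_{j\le K}a_j\sigma(w_j\cdot x)-y\Big)\in\R^n .
\]
By \eqref{eq:norm}, $|\Delta a_j|+\max_i|\Delta w_j\cdot x_i|\le C\kappa/\alpha=o(1)$. Apply Taylor's formula at each input, and use $|\Delta w_j\cdot x|_n\le2|\Delta w_j|$. This shows that both $\mathcal G(\Delta)$ and $\partial\mathcal G(\Delta)\Delta$ equal $P\mathcal A\Delta+o(|\Delta|)$ in the norm $|\cdot|_n$.

The neurons $k>K$ are small, so $Pe=-\mathcal G(\Delta)+O(\Pi(m\nu)^{-2})$. By \eqref{eq:flow},
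\[
\Delta\cdot\dot\Delta=\E_n\big[(Pe)\,\partial\mathcal G(\Delta)\Delta\big]+O(\Pi\bar r|\Delta|).
\]
Lemma~\ref{lem:gram} and \eqref{eq:rbound} now give
\[
\frac{\D|\Delta|}{\D t}\le-c|\Delta|+\Pi\bar r+\frac\Pi{(m\nu)^2},\qquad
\frac{\D\bar r}{\D t}\le-cN\bar r+\Pi|\Delta|+\frac\Pi{(m\nu)^2}.
\]
Since $\Pi=o(\sqrt N)$, the function $\phi=|\Delta|+\bar r/\sqrt N$ satisfies $\dot\phi\le-c\phi+\Pi(m\nu)^{-2}$. Hence $|\Delta|\le\Pi(m\nu)^{-2}$ after a time $L^2$. The second inequality then gives the same bound for $\bar r$ at time $T$. Therefore
\[
R_S(\vtheta(T))\le\frac\Pi{(m\nu)^4}=\frac\Pi{m\nu^4}\,m^{-3}\le m^{-3}.
\]
As $T\le m$, this proves the claim on the training risk.

For $T\le t\le m^2$, \eqref{eq:energy} gives $|\vtheta(t)-\vtheta(T)|\le\Pi m(m\nu)^{-2}=\Pi/N$. At time $T$ we have $\sum_{k>K}|w_k|^2\le mn^2/(m\nu)^2\le\Pi/N$, and $a_k=\nu g_k+O(\nu\chi)$ for $k>K$. With \eqref{eq:scales} and Lemma~\ref{lem:init}, this proves \eqref{eq:res1} and \eqref{eq:res2} on $[T,m^2]$.

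For the test error, put $\varphi_w(x)=\sigma(w\cdot x)-\ell_n(w)\cdot x$. By \eqref{eq:r}, as functions on $\R^d$,
\begin{equation}\label{eq:test}
f_{\vtheta}-f^*=\sum_{j\le K}\big(a_j\varphi_{w_j}-a_j^*\varphi_{w_j^*}\big)+\sum_{k>K}a_k\varphi_{w_k}-(\hS^{-1}r)\cdot x .
\end{equation}
By \eqref{eq:crude}, the three terms have $L^2$ norms at most $\Pi|\Delta|$, $\Pi\sum_{k>K}|a_k||w_k|^3$ and $C\sqrt{R_S}$. Each is at most $\Pi/N$, which proves \eqref{eq:res3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
If $t\ge T$, then $\mu_K\tau>1$ and the claims were just proved. Let $t\le T$. By Lemma~\ref{lem:init} and the two propositions, both $t_j$ and $t_j'$ equal $(1+o(1))\,m/(2\mu_j\log m)$. So the neurons $j$ with $\mu_j\tau>1$ satisfy \eqref{eq:learned}. All others are waiting, and hence uniformly $o(1)$.

In \eqref{eq:test}, the waiting neurons and the last term contribute $O(\chi)$. By Lemma~\ref{lem:forces}, we may replace $\ell_n$ by $\ell$ in the other terms at a cost $O(\kappa)$. Each learned pair then cancels up to $O(\kappa)$. The squared norm of what remains is $\sum a_i^*a_j^*H(w_i^*,w_j^*)$, summed over the unlearned indices $i$ and $j$. By Lemma~\ref{lem:kernel}, this equals $\sum_{j:\,\mu_j\tau<1}(a_j^*)^2h(s_j)^2+o(1)$.
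\end{proof}

\end{document}
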